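# Scale-Free Decision-Focused Experimental Design: Optimal Label Complexity for Linear Costs under Relative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rescaling the cost vector of a linear program leaves its solution unchanged. The directional uncertainty criterion of Wan, Liu, Grigas and Shen exploits this, yet its guarantee depends on the size of the costs and can grow polynomially with the design pool. We ask whether the number of labels can be as scale-free as the criterion. We consider an arbitrary pool of $m$ points in $\mathbb R^p$ and mean costs that are linear in the features. The noise level is at most $\sigma\le1$ times the norm of the mean, and labels satisfy a small-ball condition that includes Gaussian noise. Suppose the true costs have directional margin $\eta$. For $p\ge3$ and $m\ge p^2$, the minimax number of labels needed to find the optimal decision at all pool points, with probability $0.9$, is
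$$\Theta\big(p\log m+\sigma^2p\min\{p,\log m\}/\eta^2\big).$$
This depends on neither the cost magnitudes, the conditioning of the pool, nor the number of decision variables. Our design samples by accumulated directional uncertainty but fits the magnitudes of the labels. Using magnitudes is necessary: a design that sees only normalized labels, or only normalized hypotheses, needs $\Omega(m)$ labels in the worst case, even without noise.

## 1 Introduction

In decision-focused learning, a predicted cost vector is passed to a linear program and judged by the resulting decision [2]. Only the direction of the prediction matters. Wan, Liu, Grigas and Shen [1] turn this observation into a sequential design rule, which favors the points where the normalized predictions of the remaining models disagree most.

Their guarantee does not share this invariance. Reaching excess risk $\alpha$ takes on the order of $(\gamma L/\alpha)^2$ labels, up to logarithms. Here $L$ is proportional to the largest cost, and $\gamma$ sums the directional disagreement over the whole pool. A point with very small costs is therefore very expensive to get right. Under additive noise this is unavoidable. But noise is often relative, as when a travel time or an annotator's score is off by a percentage. The experiments in [2] use noise of this kind. The whole problem is then scale-free, which raises a question:

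*How many labels does it take to find the optimal decision at every design point, when nothing is assumed about the scale of the costs?*

The difficulty is circular. The best design depends on the noise levels, and these depend on the unknown costs, which may span arbitrarily many orders of magnitude. For well-specified linear models with relative noise, we obtain the following results.

- We give a design driven by directional uncertainty that estimates every mean cost to relative error $\varepsilon$ from $O(p\log m\,(1+\sigma^2/\varepsilon^2))$ labels. It needs no margin and no optimization oracle. Without the small-ball condition, the $1$ in this bound becomes $\log(2p)$.
- Under a directional margin, and for $p\ge3$ and $m\ge p^2$, we determine the minimax label complexity up to absolute constants. Although $p$ exact labels determine the model, any positive amount of relative noise forces $\Omega(p\log m)$ labels.
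- We show that scale can be discarded when scoring points but not when learning from them. Designs that use only directions, including the algorithm of [1], can need $\Omega(m)$ labels. So can non-adaptive designs.

### 1.1 Scale-free Sequential Design

Let $\mathcal X\subset\mathbb R^p$ be a known pool of $m$ points. Each experiment at $x$ returns an independent label $c\in\mathbb R^d$ from a fixed law with mean
$$\theta(x)=Bx\neq0,$$
where $B\in\mathbb R^{d\times p}$ is unknown and unrestricted. Points may be labeled repeatedly. We write $\|\cdot\|$ for the Euclidean norm and $s(x)=\|\theta(x)\|$.

The feasible region is a polytope $\mathcal S$ of diameter $\Delta(\mathcal S)$, and $w^*(\hat c)\in\arg\min_{w\in\mathcal S}\hat c^\top w$. For a distribution $\mu$ on $\mathcal X$, the excess SPO risk of a predictor $h$ is
$$R_{\rm SPO}(h)-R_{\rm SPO}(\theta)=\sum_x\mu(x)\,\theta(x)^\top\big(w^*(h(x))-w^*(\theta(x))\big).$$
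Following [3], $\nu_{\mathcal S}(c)$ is the distance from $c$ to the cost vectors with more than one optimal solution. An instance has *directional margin* $\eta$ if $\nu_{\mathcal S}(\theta(x))\ge\eta\, s(x)$ for all $x$. This is the condition of [1], imposed only on the true model. A design *succeeds* if it outputs $w^*(\theta(x))$ for all $x\in\mathcal X$.

### 1.2 Related Work

*Decision-focused design.* The bounds of [1] are stated for finite, possibly misspecified classes and general bounded noise. Our model assumptions are stronger, and neither result contains the other. The margin-based method of [4] uses absolute distances to degeneracy, so it also depends on scale.

*Heteroscedastic design.* With known noise levels, the Kiefer–Wolfowitz theorem [5] supplies the design. Weltz et al. [6] learn the variances first, at a cost that grows with the ratio of the largest variance to the smallest. Chaudhuri et al. [7] study active heteroscedastic regression. Baby et al. [8] obtain near-optimal parameter error under multiplicative noise, for i.i.d. Gaussian covariates. We know of no earlier bound that is pointwise, holds on every pool, and is free of such a ratio.

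*Enriched queries.* For $d=1$, our task is to label a pool by a halfspace. This takes $\Omega(m)$ sign queries in general [9], and comparisons help under bit-complexity or margin assumptions [10]. Hopkins et al. [11] use $O(p\log^2p\log m)$ exact sign queries at synthesized points. We use noisy values at pool points.

*Techniques.* Lemma 3 extends the leave-one-out argument for leverage scores [12] to weights that are estimated from noisy labels and may be badly wrong. The weight doubling is Clarkson's [13], and it is combined with voting as in [11]. The final selection step is the metric median of [14].

## 2 Algorithm and Performance Guarantees

An example shows what a scale-free design must do.

**Example 1.** *Let $\mathcal S=[0,1]$, $x_i=(1,i)$ and $\theta(x_i)=i-j+b\lambda$, where the index $j$ and the sign $b$ are unknown and $\lambda>0$ is tiny. Each label is the mean times a uniform variable on $[0.9,1.1]$. One label at $x_j$ reveals the decision there. Labels at other points carry almost no information about $b$. The design must therefore locate the point with the smallest cost, and it is the sizes of the labels that indicate where that point lies.*

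Suppose the prediction at $x$ is known to lie in a ball with center $\hat c$ and radius $\rho$. For $d\ge2$, the largest distance between two normalized vectors from this ball is
$$2\min\{1,\rho/\|\hat c\|\}.$$
Directional uncertainty is thus a relative confidence width. We use this expression as our score for every $d$, with the value $2$ when $\hat c=0$ or $\rho=\infty$.

### 2.1 Algorithm: Reweighted Design by Accumulated Directional Uncertainty

A *gauge* at $x$ is the largest norm among three fresh labels at $x$. It is a rough estimate of $s(x)$. Each round fits a least squares model weighted by gauges, using only the points sampled in that round. It then doubles the sampling weight of every point whose direction is still uncertain. We have not optimized the constants.

> **Algorithm 1**
>
> **Input:** $\mathcal X$, $\sigma$, $\varepsilon$, $\delta$.
> Set $n=200p$, $k=\lceil(10^8\sigma/\varepsilon)^2\rceil$, $R=\lceil10\log(2m/\delta)\rceil$ and $U_0\equiv0$.
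>
> **For** $t=1,\dots,R$:
> 1. Draw $x_1,\dots,x_n$ independently from $\pi_t(x)\propto2^{U_{t-1}(x)}$.
> 2. At each $x_i$, obtain two gauges $g_i,g_i'$ and the mean $\bar c_i$ of $k$ further labels.
> 3. Let $V=\sum_ix_ix_i^\top/g_i^2$. For $x\in\operatorname{range}V$, set
> $$\alpha_i(x)=\frac{x^\top V^+x_i}{g_i^2},\qquad h_t(x)=\sum_i\alpha_i(x)\bar c_i,\qquad \omega_t(x)^2=\sum_i\alpha_i(x)^2g_i'^2 .$$
> For other $x$, set $h_t(x)=0$ and $\omega_t(x)=\infty$. Let $\rho_t(x)=350\,\sigma\,\omega_t(x)/\sqrt k$.
> 4. Call $x$ *unresolved* if $2\min\{1,\rho_t(x)/\|h_t(x)\|\}>\varepsilon/2$. Set $U_t(x)=U_{t-1}(x)+\mathbb I\{x\text{ unresolved}\}$.
>
> **Return**, for each $x$, the estimate $\hat h(x)$ among $h_1(x),\dots,h_R(x)$ that is the center of the smallest closed ball containing more than half of them.

The algorithm uses neither $\mathcal S$ nor $\mu$. Multiplying any pool point and its labels by a positive number changes no sampling probability and no final decision.

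### 2.2 Performance Guarantees

**Assumption 1 (Relative Noise).** *For a known $\sigma\in(0,1]$, the labels at every $x$ satisfy $\mathbb E\|c-\theta(x)\|^2\le\sigma^2s(x)^2$.*

**Assumption 2 (Small-Ball Condition).** *The labels at every $x$ satisfy $\mathbb P(\|c\|\le t\,s(x))\le2t$ for all $t>0$.*

Assumption 2 holds if $\|c-\theta(x)\|\le s(x)/2$ almost surely. It also holds for Gaussian labels with any covariance, because a nondegenerate normal variable with mean $1$ has density below $1/2$ on $[-1/2,1/2]$.

**Theorem 1 (Scale-Free Risk Bound).** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1)$. Algorithm 1 uses*
$$O\big(p\log(2m/\delta)\,(1+\sigma^2/\varepsilon^2)\big)$$
*labels, and with probability at least $1-\delta$,*
$$\|\hat h(x)-\theta(x)\|\le\varepsilon\,\|\theta(x)\|\quad\text{for all }x\in\mathcal X.\tag{1}$$
*On this event, the following hold for every polytope $\mathcal S$ and every $\mu$:*

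1. *$R_{\rm SPO}(\hat h)-R_{\rm SPO}(\theta)\le\varepsilon\,\Delta(\mathcal S)\,\mathbb E_{x\sim\mu}\|\theta(x)\|$.*
2. *$w^*(\hat h(x))=w^*(\theta(x))$ whenever $\nu_{\mathcal S}(\theta(x))>\varepsilon\|\theta(x)\|$.*

*Under Assumption 1 alone, a different gauge gives the same conclusions with $O(p\log(2m/\delta)(\log(2p)+\sigma^2/\varepsilon^2))$ labels.*

Let $N^*(p,m,\sigma,\eta)$ be the least budget with the following property. For every $d$, every polytope and every pool of at most $m$ points in $\mathbb R^p$, some design within that budget succeeds with probability at least $0.9$ on all instances that satisfy Assumptions 1 and 2 and have directional margin $\eta$.

**Theorem 2 (Minimax Label Complexity).** *For $p\ge3$, $m\ge p^2$ and $\sigma,\eta\in(0,1]$,*
$$N^*(p,m,\sigma,\eta)=\Theta\left(p\log m+\frac{\sigma^2\,p\min\{p,\log m\}}{\eta^2}\right),$$
*with absolute constants. The lower bound holds already when $d=2$, $\mathcal S$ is a segment and the noise is bounded.*

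The first term is the cost of searching through scales, and it does not shrink with $\sigma$. The second is the cost of averaging out the noise. The next result identifies features of Algorithm 1 that cannot be removed.

**Theorem 3 (Magnitudes and Adaptivity Are Necessary).** *Consider designs that succeed with probability at least $0.9$. The following bounds hold in the worst case over instances that satisfy Assumptions 1 and 2 and have directional margin $1$.*

1. *A design that observes $c/\|c\|$ in place of $c$ needs at least $0.9m-1$ labels, even with $p=3$ and no noise.*
2. *Let $\mathcal H$ be a finite class of linear models containing $\theta$. Suppose a design observes raw labels, but knows the pool and $\mathcal H$ only through the table $(h(x)/\|h(x)\|)_{h\in\mathcal H,x\in\mathcal X}$. It needs at least $0.9m-1$ labels, even with $p=3$ and no noise.*
3. *Let $\sigma\in(0,1]$, $m\ge p\ge2$ and $q=\lfloor p/2\rfloor$. A design that requests its labels in $r$ batches needs more than $\frac q4\lfloor(m/q)^{1/r}\rfloor$ labels.*

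Part 2 covers the algorithm of [1] run on $\mathcal H$, since its sampling scores and SPO losses use the hypotheses only through that table. Part 3 with $r=1$ covers every design that ignores the labels, such as the classical G-optimal design. For $m\ge p^2$, it also shows that a budget of $O(p\log m)$ requires $\Omega(\log m/\log\log m)$ batches. Algorithm 1 uses $O(\log m)$.

**Conclusion.** For linear costs with relative noise, directional uncertainty leads to a guarantee that is free of scale and logarithmic in the size of the pool. Normalization is useful in the acquisition score, but applying it to the labels or to the hypothesis class can cost exponentially more labels. We do not know whether the factor $\log(2p)$ is needed when Assumption 2 fails, and we have not treated misspecified models.

## A Proof of Theorem 1

**Lemma 1 (Gauges).** *For a gauge $g$ at $x$, the ratio $\kappa=s(x)^2/g^2$ satisfies $\mathbb E\kappa\le12$ and $\mathbb E\kappa^{-1}\le6$.*

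*Proof.* By Assumption 2, $\mathbb P(\kappa\ge u)\le(2/\sqrt u)^3$. Hence $\mathbb E\kappa\le4+\int_4^\infty8u^{-3/2}du=12$. By Assumption 1, $\mathbb Eg^2\le3\,\mathbb E\|c\|^2\le6s(x)^2$. ∎

In the next two lemmas, we fix a round $t$ and condition on all earlier rounds. Write $s_i=s(x_i)$, $\kappa_i=s_i^2/g_i^2$ and $\kappa_i'=s_i^2/g_i'^2$. For $x\in\operatorname{range}V$, put
$$v(x)=\sum_{i=1}^n\alpha_i(x)^2s_i^2 .$$
We call $x$ *covered* if $\|h_t(x)-\theta(x)\|\le\rho_t(x)$.

**Lemma 2 (Coverage).** *Each fixed $x$ is covered with probability at least $0.98$.*

*Proof.* Condition on all $x_i$ and $g_i$. If $x\notin\operatorname{range}V$, then $\rho_t(x)=\infty$ and $x$ is covered. Otherwise $\sum_i\alpha_i(x)x_i=x$. So $h_t(x)$ is unbiased, and
$$\mathbb E\|h_t(x)-\theta(x)\|^2\le\sigma^2v(x)/k.$$
By Markov's inequality, the squared error is at most $100\sigma^2v(x)/k$ with probability at least $0.99$.

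By the Cauchy–Schwarz inequality,
$$v(x)^2\le\omega_t(x)^2\sum_i\alpha_i(x)^2s_i^2\kappa_i'.$$
The last sum has mean at most $12v(x)$, so $v(x)\le1200\,\omega_t(x)^2$ with probability at least $0.99$. The claim follows from $100\cdot1200\le350^2$. ∎

**Lemma 3 (Relative Width).** *Let $x_0\sim\pi_t$ be independent of the round. With probability at least $0.96$, we have $\omega_t(x_0)\le5\cdot10^4\,s(x_0)$.*

*Proof.* For the analysis only, draw a gauge $g_0$ at $x_0$, and define $s_0$ and $\kappa_0$ as above. The pairs $(x_i,g_i)$, $0\le i\le n$, are i.i.d. Let $y_i=x_i/g_i$ and
$$P_{ij}=y_i^\top(V+y_0y_0^\top)^+y_j,\qquad0\le i,j\le n.$$
The matrix $P$ is an orthogonal projection of rank at most $p$. Thus $\sum_jP_{ji}^2=P_{ii}\le1$ and $\operatorname{tr}P\le p$. By exchangeability,
$$\mathbb EP_{00}\le\frac p{n+1},\qquad
\mathbb E\sum_{i=0}^n\kappa_iP_{0i}^2=\frac1{n+1}\,\mathbb E\sum_{i=0}^n\kappa_iP_{ii}\le12.\tag{2}$$

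If $x_0\notin\operatorname{range}V$, then $P_{00}=1$. Otherwise, the Sherman–Morrison formula on $\operatorname{range}V$ gives
$$\frac{\alpha_i(x_0)\,g_i}{g_0}=y_0^\top V^+y_i=\frac{P_{0i}}{1-P_{00}},$$
and therefore
$$\frac{v(x_0)}{s_0^2}=\frac1{\kappa_0(1-P_{00})^2}\sum_{i=1}^n\kappa_iP_{0i}^2.\tag{3}$$
In this case we also have $\mathbb E[\omega_t(x_0)^2\mid(x_i,g_i)_{i=0}^n]\le6v(x_0)$ by Lemma 1.

By (2), Lemma 1 and Markov's inequality, each of the following four events has probability at most $0.01$:

- $P_{00}>1/2$;
- $\sum_i\kappa_iP_{0i}^2>1200$;
- $\kappa_0^{-1}>600$;
- $x_0\in\operatorname{range}V$ and $\omega_t(x_0)^2>600v(x_0)$.

Outside these events, (3) gives $\omega_t(x_0)^2\le600\cdot600\cdot4\cdot1200\,s_0^2\le(5\cdot10^4s_0)^2$. ∎

**Proof of Theorem 1.** The algorithm uses $Rn(k+6)$ labels, which has the stated order.

*One round.* A point is resolved exactly when $h_t(x)\ne0$ and $\rho_t(x)\le\varepsilon\|h_t(x)\|/4$. If $x$ is covered and resolved, then
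$$\|h_t(x)-\theta(x)\|\le\frac{\varepsilon/4}{1-\varepsilon/4}\,s(x)\le\frac\varepsilon3\,s(x).\tag{4}$$
Next, suppose $x$ is covered and $\omega_t(x)\le5\cdot10^4s(x)$. The choice of $k$ gives $\rho_t(x)\le\varepsilon s(x)/5$. Then $\|h_t(x)\|\ge4s(x)/5$, so $x$ is resolved. By Lemmas 2 and 3, the conditional expectation of the $\pi_t$-mass of the unresolved points is at most $0.06$.

*All rounds.* Let $W_t=\sum_x2^{U_t(x)}$. Then $W_t=W_{t-1}(1+\pi_t(\text{unresolved}))$, so $\mathbb EW_R\le m\,(1.06)^R$. Let $F(x)$ count the rounds in which $x$ is not covered. Lemma 2 gives $\mathbb E\,2^{F(x)}\le(1.02)^R$. Since $1.07\cdot2^{-1/4}\le e^{-1/10}$, Markov's inequality yields
$$\mathbb P\big(\exists x:\ U_R(x)\ge R/4\ \text{ or }\ F(x)\ge R/4\big)\le2me^{-R/10}\le\delta.\tag{5}$$

Outside this event, every $x$ satisfies (4) in more than half of the rounds. Put $a=\varepsilon s(x)/3$. A ball of radius $2a$ around any such estimate contains all the others. Hence the ball selected by the algorithm has radius at most $2a$. It contains more than half of the estimates, so it contains one that satisfies (4). Its center is thus within $3a$ of $\theta(x)$, which proves (1).

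*Decisions.* Fix $x$ and let $D=w^*(\hat h(x))-w^*(\theta(x))$. Since $\hat h(x)^\top D\le0$,
$$\theta(x)^\top D\le(\theta(x)-\hat h(x))^\top D\le\varepsilon s(x)\Delta(\mathcal S).$$
This proves part 1. Under the hypothesis of part 2, every cost on the segment from $\theta(x)$ to $\hat h(x)$ has a unique optimizer. The map $w^*$ is locally constant at such costs, so it is constant on the segment.

*Without Assumption 2.* Let the gauge be the median of the norms of $O(\log(2p))$ independent averages of $16$ labels. If this median is zero, replace it by $1$. By Chebyshev's inequality, each norm lies in $[s(x)/2,3s(x)/2]$ with probability at least $3/4$. By Hoeffding's inequality, the gauge then leaves this interval with probability at most $1/(200n)$.

For the analysis, replace each gauge outside the interval by $s(x)$. The modified gauges satisfy the bounds of Lemma 1, which are all that Lemmas 2 and 3 use. The modification affects a given round with probability at most $0.01$. The constants $1.06$ and $1.02$ therefore become $1.07$ and $1.03$, and (5) still holds. ∎

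## B Proof of Theorem 2

### B.1 Upper bound

Set $\varepsilon=\eta/2$. It suffices to achieve (1) with probability $0.9$. If $\log m\le p$ or $\varepsilon>\sigma$, Theorem 1 already gives the claimed bound.

Otherwise, run Algorithm 1 with accuracy $1/2$ and $\delta=0.05$. This uses $O(p\log m)$ labels. With probability at least $0.95$, it returns values $\hat s(x)=\|\hat h(x)\|\in[s(x)/2,3s(x)/2]$ for all $x$. Condition on such an outcome. Put $z(x)=x/\hat s(x)$ and work in the span of the pool.

By the Kiefer–Wolfowitz theorem ([5]; [15, Theorem 21.1]), there is a distribution $\xi$ on at most $p^2$ pool points such that
$$A=\sum_x\xi(x)z(x)z(x)^\top\quad\text{satisfies}\quad z(x)^\top A^{-1}z(x)\le p\ \text{ for all }x.$$
Let $T=180\sigma^2p^2/\varepsilon^2$, and take $\lceil T\xi(x)\rceil$ labels at each $x$. This uses at most $T+p^2\le2T$ labels.

Index these observations by $j$, with $z_j=z(x_j)$. Define
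$$V=\sum_jz_jz_j^\top\succeq TA,\qquad\hat B=\sum_j\frac{c_j}{\hat s(x_j)}\,z_j^\top V^{-1}.$$
By independence and Assumption 1,
$$\mathbb E\|(\hat B-B)V^{1/2}\|_F^2\le4\sigma^2\sum_jz_j^\top V^{-1}z_j\le4\sigma^2p.$$
With probability at least $0.95$, the squared norm is at most $80\sigma^2p$. Then, for every $x$,
$$\|(\hat B-B)x\|\le\hat s(x)\sqrt{80\sigma^2p}\,\sqrt{p/T}\le\varepsilon s(x).$$

### B.2 Lower bound: searching through scales

In both lower bounds, $\mathcal S=\{0\}\times[0,1]$, so $\nu_{\mathcal S}(c)=|c_2|$. The noise has norm at most $\sigma s(x)/2$, so Assumptions 1 and 2 hold.

We first reduce to a *prefix game* with parameters $(q,K,L)$. For each block $j\le q$, there is a hidden string $v^j\in\{1,\dots,K\}^L$ followed by a hidden sign $b_j$. All symbols are independent and uniform. A query is a pair $(j,a)$ with $a\in\{1,\dots,K\}^L$.

- If $a\ne v^j$, the answer is the prefix of $v^j$ up to and including the first position where it differs from $a$.
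- If $a=v^j$, the answer is $(v^j,b_j)$.

After the last query, the player is shown all the strings $v^j$ and wins by naming every $b_j$.

**Lemma 4 (Reduction).** *Let $2q\le p$, $qK^L\le m$, $\sigma\in(0,1]$ and $N\ge1$. There is a pool of at most $m$ points, with a family of instances of margin $1$, that has the following property. Any design that succeeds on the family with probability $0.9$ using $N$ labels yields a player who wins with probability at least $0.85$ using $N$ queries and the same number of batches.*

*Proof.* Let $f(a)=\sum_{l=1}^La_l\lambda^l$ for a small $\lambda>0$. The pool point $(j,a)$ equals $(1,f(a))$ in coordinates $2j-1$ and $2j$, and is zero elsewhere. Its mean cost is $(0,\tau)$, where
$$\tau=f(a)-f(v^j)+b_j\lambda^{L+1}.$$
This is linear in the features. A label is $(0,\tau(1+\sigma Z/2))$, with $Z$ uniform on $[-1,1]$.

If $a=v^j$, then $\tau=b_j\lambda^{L+1}$. Otherwise, let $l$ be the first position where they differ. Then
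$$\tau=(a_l-v^j_l)\lambda^l(1+\zeta),\qquad|\zeta|\le K\lambda/(1-\lambda).$$
For small $\lambda$, all means are nonzero and the margin is $1$.

From the answer to $(j,a)$, the player can simulate a label with $\zeta$ replaced by $0$. As $\lambda\to0$, the total variation distance to the true label law tends to zero, uniformly over queries and instances. Choose $\lambda$ so that this distance is at most $0.05/N$. The simulated and true runs can then be coupled to agree with probability at least $0.95$. Finally, the optimal decision at $(j,v^j)$ determines $b_j$. ∎

Take $q=\lfloor p/2\rfloor$, $K=2$ and $L=\lfloor\log_2(m/q)\rfloor$. At any time, the player knows a prefix of each $(v^j,b_j)$, and the remaining symbols are conditionally uniform. A query reveals $i$ or more new symbols only if it matches $i-1$ unknown digits. This has probability at most $2^{-(i-1)}$, so a query reveals at most $2$ new symbols in expectation.

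Learning every sign requires revealing all $q(L+1)$ symbols, and an unrevealed sign is guessed correctly with probability $1/2$. By Markov's inequality, the winning probability is at most
$$\frac12+\frac{2N}{q(L+1)}.$$
This is below $0.85$ when $N\le qL/8$. Since $m\ge p^2$, we have $q\ge p/3$ and $L\ge\frac12\log_2m$. Hence $N^*=\Omega(p\log m)$.

### B.3 Lower bound: averaging out the noise

If $\eta>\sigma/100$, the second term in Theorem 2 is at most $10^4$ times the first. So assume $\eta\le\sigma/100$. Set
$$\ell=\min\{p-1,\lfloor\log(m/p)\rfloor\},\qquad q=\lfloor p/(\ell+1)\rfloor,\qquad M=\lceil e^{\ell/8}\rceil,\qquad\beta=5\eta.$$
Then $\ell\ge\frac14\min\{p,\log m\}$, $\ell\geq1$, $q\ge p/(4\ell)$ and $qM\le pe^\ell\le m$.

*Instances.* By Hoeffding's inequality, any vector in $\{\pm\ell^{-1/2}\}^\ell$ has inner product above $1/2$ with at most an $e^{-\ell/8}$ fraction of that set. Greedy selection therefore gives unit vectors $u_1,\dots,u_M$ with $u_i^\top u_{i'}\le1/2$ for $i\ne i'$.

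Use $q$ disjoint blocks of $\ell+1$ coordinates. The pool point $(j,i)$ equals $(1,u_i)$ in block $j$ and is zero elsewhere. Let $\mathcal V$ be the product of $q$ unit balls in $\mathbb R^\ell$. For $v\in\mathcal V$, define
$$\tau_v(j,i)=\beta\,(u_i^\top v_j-3/4),\qquad\text{so that}\quad|\tau_v|\le7\beta/4\le\sigma/8.$$
The instances are indexed by $J\in\{1,\dots,M\}^q$. Instance $J$ has $v^J=(u_{J_1},\dots,u_{J_q})$ and the linear mean cost $(1,\tau_{v^J})$. Its labels are $(1,y\sigma/4)$, where $y\in\{\pm1\}$ has law $\phi_{v^J}(\cdot\mid x)$ and
$$\phi_v(y\mid x)=\tfrac12\big(1+4y\,\tau_v(x)/\sigma\big).$$
The noise has norm at most $\sigma/2\le\sigma s(x)/2$. Since $|\tau_{v^J}|\ge\beta/4$, the directional margin is at least $(5\eta/4)/\sqrt{1+1/64}\ge\eta$. Moreover, $\tau_{v^J}(j,i)>0$ exactly when $i=J_j$. A successful design therefore yields an estimate $\hat J=J$.

*A bound on the likelihood ratio.* We use the standard link between log-loss regret and information, which applies regardless of how the design adapts. Assume without loss of generality that the design takes exactly $N$ labels.

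The losses $v\mapsto-\log\phi_v(y_t\mid x_t)$ are convex on $\mathcal V$, with gradients of norm at most $G=8\beta/\sigma$. The set $\mathcal V$ lies in the ball of radius $\sqrt q$. Projected online gradient descent, started at $0$ with step size $\sqrt q/(G\sqrt N)$, has regret at most $G\sqrt{qN}$ on every sequence [16]. That is, its iterates $v_t$, which depend only on earlier observations, satisfy
$$\sum_{t=1}^N\log\frac{\phi_v(y_t\mid x_t)}{\phi_{v_t}(y_t\mid x_t)}\le G\sqrt{qN}\qquad\text{for all }v\in\mathcal V.$$

Let $\mathbb Q$ be the law of the run when each $y_t$ is drawn from $\phi_{v_t}(\cdot\mid x_t)$. The inequality says that $d\mathbb P_J/d\mathbb Q\le e^{G\sqrt{qN}}$ for every $J$. Consequently,
$$0.9\le M^{-q}\sum_J\mathbb P_J(\hat J=J)\le M^{-q}e^{G\sqrt{qN}}\sum_J\mathbb Q(\hat J=J)\le M^{-q}e^{G\sqrt{qN}}.$$
Since $M\ge2$, this gives $G\sqrt{qN}\ge\frac12q\log M\ge q\ell/16$. Therefore
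$$N\ge\frac{\sigma^2q\ell^2}{(640\eta)^2}=\Omega\left(\frac{\sigma^2p\min\{p,\log m\}}{\eta^2}\right).$$
Together with Section B.2, this proves Theorem 2. ∎

## C Proof of Theorem 3

**Parts 1 and 2.** We adapt the convex-position example of [9]. Let $\mathcal S=[0,1]$. For a permutation $\psi$ of $\{1,\dots,m\}$, set
$$x_i=(1,\psi(i),\psi(i)^2),\qquad h_j(x_i)=(\psi(i)-\psi(j))^2-\tfrac12,\qquad\mathcal H=\{h_1,\dots,h_m\}.$$
Each $h_j$ is linear, has margin $1$, and is negative exactly at $x_j$. Let the labels be noiseless, with $\theta=h_j$ for a uniformly random $j$. A successful design must identify $j$.

For part 1, fix $\psi$. For part 2, draw $\psi$ uniformly, and note that the table of normalized predictions does not depend on it. In both cases, the vector of the $m$ possible observations is exchangeable and has exactly one negative entry. Until that entry is queried, its position is uniform over the unqueried indices. With $N$ queries and one final guess, the design finds it with probability at most $(N+1)/m$. Hence $N\ge0.9m-1$.

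**Part 3.** Apply Lemma 4 with $L=r$ and $K=\lfloor(m/q)^{1/r}\rfloor$. Say that batch $i$ *hits* block $j$ if it contains a query $(j,a)$ that agrees with $v^j$ in the first $i$ positions.

Suppose block $j$ is not hit before batch $i$. This event, and the transcript up to that time, are determined by the player's randomness, the other blocks and the first $i-1$ digits of $v^j$. The digit $v_i^j$ is therefore conditionally uniform, and each query to block $j$ in batch $i$ causes a hit with probability at most $1/K$.

Summing over batches, block $j$ is hit with probability at most $\mathbb EN_j/K$, where $N_j$ counts its queries. Choose a block with $\mathbb EN_j\le N/q$. If this block is never hit, then $b_j$ is never revealed. The player thus wins with probability at most
$$\frac12+\frac N{qK},$$
which is below $0.85$ when $N\le qK/4$. ∎
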